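\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the local error estimate of randomized neural networks for semilinear elliptic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Randomized neural networks can be used to compute several solutions of one semilinear elliptic equation. Hu, Li, Xu and Ying [{\em arXiv:2611.30010}] recently bounded the mean square error near a non-degenerate solution in terms of the number $m$ of neurons and the number $N$ of sampling points. Their proof uses an external approximation theorem and the Rademacher complexity of the nonlinear loss. In this paper, we give a short self-contained proof. The residual is first linearized at the sampling points, so that the statistical error is governed by a single matrix with at most $m^2$ entries. The approximation error, the size of the output weights and the statistical error are then all obtained from the variance of a sum of independent variables. The proof needs $n/2$ fewer derivatives of the solution in dimension $n$, allows any fixed bound on the output weights, and improves the rate in the sampling points from $N^{-1/2}$ to $N^{-1}$.
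\end{abstract}

\end{frontmatter}

\section{Introduction}
Semilinear elliptic equations describe equilibria in many physical models, and they often have more than one solution. An error estimate for a numerical method therefore has to be local, in the sense that it concerns one solution and the approximations near it. We study such an estimate for the problem
\begin{equation}\label{model}
\left\{\begin{array}{cl}
 -\Delta u=\lambda f(x,u), & x\in\Omega\subset\R^n,\\
 u=0, & x\in\partial\Omega,
\end{array}\right.
\end{equation}
with $\lambda>0$ and $1\le n\le3$. The problem is discretized by a shallow network with $m$ random neurons, whose output weights minimize the residual at $N$ random points.

In \cite{HLXY}, Hu, Li, Xu and Ying combine this discretization with deflation and a multilevel technique to search for multiple solutions. Their main theoretical result \cite[Theorem 8]{HLXY} concerns a non-degenerate solution $u^*\in H^{2+k}(\Omega)$, where $k>n/2$ is an integer. With $\eta=k-n/2$, it states that a discrete minimizer $u^*_{md}$ near $u^*$, with bounded output weights and exact boundary values, satisfies
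\begin{equation}\label{target}
\E\|u^*-u^*_{md}\|_{H^2}^2\le Cm^{-\frac{2\eta}{n+1+2\eta}}+C_mN^{-\frac12},
\qquad C_m=O\big(m^{\frac32+\frac{3}{n+1+2\eta}}\big).
\end{equation}
Their proof is the only one that we know. It first bounds the error by the continuous nonlinear loss, and then splits the loss into an approximation error and a uniform deviation from the discrete loss. The first part is quoted from Bi and Deng \cite[Corollary 3.8]{BD}, who derive it in generalized Barron spaces. The second part is treated by symmetrization, two contraction steps and bounds for Rademacher complexities. For linear equations, several other analyses are available. For example, Hu and Wu \cite{HW} reach the rate $N^{-1}$, up to a logarithm, for interface problems by localized complexity estimates, and Chen, Luo and Peng \cite{CLP} use the theory of kernel ridge regression.

Our purpose is to prove \eqref{target} with less machinery and without quoting an approximation theorem. The contributions are the following.
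\begin{enumerate}
\item We linearize the discrete residual instead of the continuous one. The Taylor remainder is small pointwise, so it is harmless wherever the sampling points fall. Hence no uniform deviation bound for a nonlinear class is needed.
\item The remaining statistical error is bounded by the Cauchy--Schwarz inequality and one variance computation. This replaces the whole Rademacher argument and gives the rate $N^{-1}$.
\item The approximation estimate is proved directly, together with the bound on the output weights, for every $\eta\ge1/2$ and under the regularity $H^{2+\eta}$ in place of $H^{2+k}$.
\end{enumerate}

Several ingredients are known. Deducing nonlinear stability from the linearization at an isolated solution is classical \cite{Keller,BRR}, and Theorem \ref{linear} below is a standard fact which is also used in \cite{HLXY}. The integral representation in Theorem \ref{approx} is due to Siegel and Xu \cite{SX}. Its truncation and uniform sampling follow \cite{BD}, and the sampling argument goes back to Maurey and Barron \cite{Barron}. Our only changes there are to use Plancherel's theorem for the truncation and to choose a free frequency small in order to control the weights. Theorem \ref{stat} is a finite-dimensional form of a covariance estimate from kernel regression \cite{CDV,LGZ}.

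Section 2 lists the assumptions on the equation. Section 3 describes the discretization and contains the proof, and Section 4 concludes the paper.

\section{Model description}
Let $\Omega\subset\R^n$, $n\le3$, be a bounded $C^{1,1}$ domain and $X=H^2(\Omega)\cap H_0^1(\Omega)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $|\cdot|$ for the Euclidean norm of a vector or the measure of a set. The space $H^s(\Omega)$ consists of the restrictions of functions in $H^s(\R^n)$; for integer $s$ this is the usual space \cite[Chapter VI]{Stein}. We use the compactness of $H^2(\Omega)\hookrightarrow L^2(\Omega)$, the Sobolev inequality, and the $H^2$ estimate for the Laplacian:
\begin{equation}\label{classical}
\|h\|_{L^\infty}\le C_S\|h\|_{H^2}\quad\forall h\in H^2(\Omega),
\qquad
\|h\|_{H^2}\le C_\Omega\|\Delta h\|\quad\forall h\in X.
\end{equation}
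In fact $\Delta:X\to L^2(\Omega)$ is an isomorphism \cite[Theorem 9.15 and Lemma 9.17]{GT}.

Set $F(u)=-\Delta u-\lambda f(x,u)$ and fix $u^*\in X$ with $F(u^*)=0$. As in \cite{HLXY}, we make two assumptions.
\begin{enumerate}
\item[(A)] $f(x,s)$ is measurable in $x$ and, for a.e.\ $x$, of class $C^2$ in $s$. There are $\delta,\Lambda>0$ such that $|f_u(x,s)|+|f_{uu}(x,s)|\le\Lambda$ for a.e.\ $x$ and all $s$ with $|s-u^*(x)|\le\delta$.
\item[(B)] [Non-degeneracy] The operator $L_*h=-\Delta h-\lambda f_u(x,u^*)h$ is injective on $X$.
\end{enumerate}

\section{Numerical methods}

\subsection{Randomized neural networks}
The activation function is $\sigma(t)=\tanh(t+0.5)-\tanh(t-0.5)$. It is even, its integral equals $2$, and $\sigma,\sigma',\sigma''$ are $O(e^{-2|t|})$. For $\theta=(w,b)\in\R^n\times\R$, let $\phi_\theta(x)=\sigma(w\cdot x+b)$. Given $\eta\ge1/2$, the parameters $\theta_1,\dots,\theta_m$ are drawn independently and uniformly from
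\[
D=\Big\{|w|\le\frac{M}{2R}\Big\}\times[-M,M],
\qquad R=\sup_{x\in\Omega}|x|,\qquad M\asymp m^{\frac1{n+1+2\eta}},
\]
and we put $\phi_j=\phi_{\theta_j}$. The constants in $\lesssim$ and $\asymp$ are deterministic and independent of $m$ and $N$. This choice of $M$ is the one of \cite{BD}, written with $O(\cdot)$ in \cite{HLXY}. It gives
\begin{equation}\label{eps}
\varepsilon:=m^{-\frac{2\eta}{n+1+2\eta}}\asymp M^{-2\eta}\asymp\frac{|D|}{m}.
\end{equation}
The points $x_1,\dots,x_N$ are drawn uniformly from $\Omega$, independently of each other and of the $\theta_j$. They define the discrete inner product, seminorm and loss
\[
\langle g,h\rangle_d=\frac{|\Omega|}{N}\sum_{i=1}^Ng(x_i)h(x_i),
\qquad \|g\|_d^2=\langle g,g\rangle_d,
\qquad L^d(u)=\|F(u)\|_d^2.
\]

In \cite{HLXY}, the network is simply assumed to have the exact boundary values. To cover both this convention and constructions that enforce it, we use trial functions $u=\sum_jc_jP\phi_j$, where $P$ satisfies the following.
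\begin{enumerate}
\item[(C)] $P$ is a bounded linear operator on $H^2(\Omega)$, the map $\Delta P:C^2(\overline\Omega)\to C(\overline\Omega)$ is bounded, and $u^*=PU$ for some $U\in H^{2+\eta}(\Omega)$.
\end{enumerate}
The setting of \cite{HLXY} is $P=I$ and $U=u^*$, and the reader may keep this case in mind. If $u^*\in H^{2+\eta}(\Omega)$, another choice is to let $P\phi$ be the function in $X$ with $\Delta P\phi=\Delta\phi$, that is, to subtract the harmonic extension of the boundary values. Then (C) again holds with $U=u^*$, and every trial function vanishes on $\partial\Omega$.

For a weight bound $W>0$ and a radius $r>0$, the local discrete problem is to minimize $L^d$ over
\begin{equation}\label{K}
\mathcal K=\Big\{u=\sum_{j=1}^mc_jP\phi_j\ :\ |c|\le W,\ \ \|u-u^*\|_{H^2}\le r\Big\}.
\end{equation}
A minimizer among all networks with $|c|\le W$ also minimizes over $\mathcal K$ if it lies within distance $r$ of $u^*$. This localization enters \cite{HLXY} through Theorem 5 there. It cannot be dropped, since the zero network has zero loss whenever $f(x,0)=0$.

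\subsection{Local convergence analysis}
We start with two consequences of assumptions (A) and (B).

\begin{thm}\label{linear}
There is $C_*>0$ such that $\|h\|_{H^2}\le C_*\|L_*h\|$ for all $h\in X$.
\end{thm}
\begin{proof}
Otherwise there are $h_j\in X$ with $\|h_j\|_{H^2}=1$ and $\|L_*h_j\|\to0$. Along a subsequence, $h_j$ converges in $L^2(\Omega)$, and hence so does $\Delta h_j=-L_*h_j-\lambda f_u(x,u^*)h_j$. By \eqref{classical}, this subsequence converges in $X$. Its limit is a unit vector in the kernel of $L_*$, contrary to (B).
\end{proof}

For pointwise evaluation, we represent $\Delta u^*$ by $-\lambda f(x,u^*)$. Almost surely no sampling point lies in the null set excluded in (A), and we assume this from now on.

\begin{thm}\label{taylor}
There is $r_0>0$, independent of the network and the sampling points, such that every trial function $u$ with $\|u-u^*\|_{H^2}\le r_0$ satisfies
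\[
\|F(u)-L_*(u-u^*)\|_d\le\frac{1}{2C_*}\|u-u^*\|_{H^2}.
\]
\end{thm}
\begin{proof}
Let $h=u-u^*$. If $C_Sr_0\le\delta$, Taylor's formula gives at every sampling point
\[
|F(u)-L_*h|=\lambda\,|f(x,u^*+h)-f(x,u^*)-f_u(x,u^*)h|
\le\tfrac12\lambda\Lambda h^2\le\tfrac12\lambda\Lambda C_S^2r_0\|h\|_{H^2}.
\]
So it suffices to require also that $|\Omega|^{1/2}\lambda\Lambda C_S^2C_*r_0\le1$.
\end{proof}

Next we turn to the random quantities. If $Y_1,\dots,Y_l$ are independent, identically distributed and square integrable with values in a separable Hilbert space, then expanding the square gives
\begin{equation}\label{var}
\E\Big\|\sum_{i=1}^l(Y_i-\E Y_i)\Big\|^2\le l\,\E\|Y_1\|^2
\end{equation}
in the norm of that space. This and Chebyshev's inequality are our only probabilistic tools. We apply them first to the approximation error.

\begin{thm}\label{approx}
Let $U\in H^{2+\eta}(\Omega)$ with $\eta\ge1/2$, and let $W>0$. There is a random vector $c\in\R^m$, depending only on $\theta_1,\dots,\theta_m$, such that
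\[
\E\Big\|U-\sum_{j=1}^mc_j\phi_j\Big\|_{H^2}^2\lesssim\varepsilon,
\qquad \PP(|c|>W)\lesssim\varepsilon^2.
\]
\end{thm}
\begin{proof}
Extend $U$ to a real, compactly supported function in $H^{2+\eta}(\R^n)$. Then $\widehat U(\xi)=(2\pi)^{-n}\int Ue^{-i\xi\cdot x}dx$ is bounded. For small $a>0$, the real number $\kappa=\int_\R\sigma(t)e^{-iat}dt$ is at least $1$. Define
\[
\beta(w,b)=\frac{a^n}{\kappa}\operatorname{Re}\big(\widehat U(aw)e^{-iab}\big),
\qquad c_j=\frac{|D|}{m}\beta(\theta_j),
\qquad U_m=\sum_{j=1}^mc_j\phi_j.
\]

Firstly, the weights satisfy
\[
\E|c|^2=\frac{|D|}{m}\int_D\beta^2d\theta\le\frac{2M|D|}{m}\,a^n\int_{\R^n}|\widehat U|^2d\xi.
\]
Since $M|D|/m\asymp M^{1-2\eta}$ is bounded, we can fix $a$, independently of $m$, so small that $\E|c|^2\le W^2/2$. By \eqref{eps} we have $|c_j|\lesssim\varepsilon$, so \eqref{var} bounds the variance of $|c|^2$ by $m\,\E c_1^4\lesssim\varepsilon^2\,\E|c|^2$. Chebyshev's inequality now gives $\PP(|c|>W)\lesssim\varepsilon^2$.

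Secondly, we compare $U$ with the mean $\E U_m=\int_D\beta\phi_\theta\,d\theta$. From $\int_\R\sigma(w\cdot x+b)e^{-iab}db=\kappa e^{iaw\cdot x}$ we get
\[
\int_{|w|\le\frac M{2R}}\int_\R\beta(w,b)\phi_{(w,b)}(x)\,db\,dw
=\operatorname{Re}\int_{|\xi|\le\frac{aM}{2R}}\widehat U(\xi)e^{i\xi\cdot x}d\xi.
\]
By Plancherel's theorem, the right side differs from $U$ by $O(M^{-\eta})$ in $H^2$. The left side differs from $\E U_m$ by the integral over $|b|>M$. There $|w\cdot x+b|\ge|b|/2$ on $\Omega$, so $\|\phi_\theta\|_{H^2}\lesssim M^2e^{-|b|}$, and that integral is $O(M^{n+2}e^{-M})$ in $H^2(\Omega)$. Hence $\|U-\E U_m\|_{H^2}^2\lesssim M^{-2\eta}\asymp\varepsilon$.

Lastly, integrating in $b$ before $x$ shows that $\int_\R\|\phi_{(w,b)}\|_{H^2}^2db\lesssim(1+|w|)^4$. Thus \eqref{var} yields
\[
\E\|U_m-\E U_m\|_{H^2}^2\le\frac{|D|}{m}\int_D\beta^2\|\phi_\theta\|_{H^2}^2d\theta
\lesssim\varepsilon\int_{\R^n}|\widehat U(aw)|^2(1+|w|)^4dw\lesssim\varepsilon.\qedhere
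\]
\end{proof}

Because of Theorem \ref{taylor}, the statistical error only has to be estimated on a linear space.

\begin{thm}\label{stat}
Let $\psi_1,\dots,\psi_m$ be fixed measurable functions with $\|\psi_j\|_{L^\infty}\le S$. There is a random variable $Z\ge0$ with $\E Z^2\le|\Omega|m^2S^2/N$ such that, almost surely,
\[
\|g\|\le\|g\|_d+|\gamma|Z\qquad\text{for all }g=\sum_{j=1}^m\gamma_j\psi_j,\quad\gamma\in\R^m.
\]
\end{thm}
\begin{proof}
The Gram--Schmidt process gives an $L^2$-orthonormal basis $\{\chi_l\}$ of the span of the $\psi_j$, with at most $m$ elements. Almost surely, each $\psi_j$ agrees with its expansion in this basis at all sampling points. Put
\[
Z_{jl}=\langle\psi_j,\chi_l\rangle-\langle\psi_j,\chi_l\rangle_d,
\qquad Z^2=\sum_{j,l}Z_{jl}^2.
\]
By \eqref{var}, $\E Z_{jl}^2\le\frac{|\Omega|}{N}\int_\Omega\psi_j^2\chi_l^2dx\le|\Omega|S^2/N$, which proves the bound for $\E Z^2$. Now expand one factor of $g^2$ in the $\psi_j$ and the other in the $\chi_l$. The Cauchy--Schwarz inequality gives
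\[
\|g\|^2-\|g\|_d^2=\sum_{j,l}\gamma_j\langle g,\chi_l\rangle Z_{jl}\le|\gamma|\,\|g\|\,Z.
\]
The claim is trivial if $\|g\|=0$, and otherwise follows on dividing by $\|g\|+\|g\|_d$.
\end{proof}

We can now prove the error estimate. Since minimizers need not be unique, we bound all of them by one random variable.

\begin{thm}\label{main}
Assume (A), (B) and (C) with $\eta\ge1/2$, and fix $W>0$ and $0<r\le r_0$. There is a random variable $\mathcal E$ such that, almost surely, every minimizer $u^*_{md}$ of $L^d$ over $\mathcal K$ which vanishes on $\partial\Omega$ satisfies $\|u^*-u^*_{md}\|_{H^2}\le\mathcal E$, and
\begin{equation}\label{result}
\E\,\mathcal E^2\lesssim m^{-\frac{2\eta}{n+1+2\eta}}+\min\Big\{1,\frac{m^2M^4}{N}\Big\}
\lesssim m^{-\frac{2\eta}{n+1+2\eta}}+m^{1+\frac2{n+1+2\eta}}N^{-\frac12}.
\end{equation}
Moreover, $\mathcal K$ is nonempty and $L^d$ attains its minimum on it with probability $1-O(\varepsilon)$.
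\end{thm}
\begin{proof}
Take $c$ from Theorem \ref{approx}, and let $v=\sum_jc_jP\phi_j$ and $\tilde h=v-u^*$. By (C), $\E\|\tilde h\|_{H^2}^2\lesssim\varepsilon$. Therefore the event $G=\{|c|\le W,\ \|\tilde h\|_{H^2}\le r\}$ has $\PP(G^c)\lesssim\varepsilon$. On $G$ the compact set $\mathcal K$ contains $v$, which proves the last assertion.

On $G$, let $u\in X$ be a minimizer and $h=u-u^*$. Since $\|F(u)\|_d\le\|F(v)\|_d$, Theorem \ref{taylor} applied to $u$ and $v$ gives
\begin{equation}\label{step1}
\|L_*h\|_d\le\|L_*\tilde h\|_d+\frac{1}{2C_*}\big(\|h\|_{H^2}+\|\tilde h\|_{H^2}\big).
\end{equation}
Conditionally on the $\theta_j$, apply Theorem \ref{stat} to $\psi_j=L_*P\phi_j$. By (A), (C) and \eqref{classical}, $\|\psi_j\|_{L^\infty}\lesssim\|\phi_j\|_{C^2(\overline\Omega)}\lesssim M^2$, so $\E Z^2\lesssim m^2M^4/N$. The function $L_*h-L_*\tilde h=L_*(u-v)$ is a combination of the $\psi_j$ with $|\gamma|\le2W$. Hence, by Theorem \ref{linear} and the triangle inequality,
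\begin{equation}\label{step2}
C_*^{-1}\|h\|_{H^2}\le\|L_*h\|\le\|L_*\tilde h\|+\|L_*\tilde h\|_d+\|L_*h\|_d+2WZ.
\end{equation}
Inserting \eqref{step1} into \eqref{step2} and moving the term with $\|h\|_{H^2}$ to the left, we obtain
\[
\|h\|_{H^2}\le T:=\|\tilde h\|_{H^2}+2C_*\big(\|L_*\tilde h\|+2\|L_*\tilde h\|_d+2WZ\big).
\]
As $\tilde h$ is independent of the sampling points, $\E\|L_*\tilde h\|_d^2=\E\|L_*\tilde h\|^2\lesssim\varepsilon$. Thus $\E T^2\lesssim\varepsilon+m^2M^4/N$.

Every element of $\mathcal K$ is within distance $r$ of $u^*$, so we may take $\mathcal E=\min\{r,T\}$ on $G$ and $\mathcal E=r$ on $G^c$. Then $\E\,\mathcal E^2\le\min\{r^2,\E T^2\}+r^2\PP(G^c)$, which gives the first inequality in \eqref{result}. The second follows from $\min\{1,t\}\le\sqrt t$.
\end{proof}

\begin{remark}
Theorem \ref{main} contains \eqref{target} for every $n\le3$ and every integer $k>n/2$. Indeed, $\eta=k-n/2\ge1/2$ and $H^{2+k}(\Omega)\subset H^{2+\eta}(\Omega)$, so (C) holds with $U=u^*$ for both choices of $P$ in Section 3.1. The constant $C_m$ is reduced to $O(m^{1+2/(n+1+2\eta)})$. For the second choice of $P$, the boundary condition on the minimizer holds automatically. Note also that the bound $m^{-1/2+(n+1)/(n+1+2\eta)}$ for the approximating weights in \cite{HLXY} stays bounded only if $2\eta\ge n+1$, whereas Theorem \ref{approx} covers all admissible $k$.
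\end{remark}

\begin{remark}
The usual hard constraint $P\phi=\rho\phi$, with $\rho\in C^2(\overline\Omega)$ positive in $\Omega$ and zero on $\partial\Omega$, satisfies (C) whenever $u^*/\rho\in H^{2+\eta}(\Omega)$. Theorem \ref{main} then applies to it without change.
\end{remark}

\section{Conclusion}
We gave a self-contained proof of the local error estimate of \cite{HLXY}. Once the residual was linearized at the sampling points, every random quantity could be bounded by the variance inequality \eqref{var}. The same argument lowered the regularity requirement and improved the dependence on the number of sampling points.

As in \cite{HLXY}, the estimate concerns minimizers near a given non-degenerate solution. It does not show that the deflated Gauss--Newton iteration reaches them, and we do not claim that the rates are optimal. These two questions, as well as degenerate solutions, remain for future work.

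\end{document}
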